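\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{\bf Completeness of Koopman eigenfunctions in the presence of recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines the closed span of the continuous Koopman eigenfunctions of a Lipschitz vector field on an arbitrary compact region, the eigenfunction equation being imposed for as long as a trajectory stays in the region. Korda and Mezi\'c showed that this span contains all continuous functions when the region is swept out by a non-recurrent set. We prove that, in general, an observable belongs to it if and only if it cannot detect a phase slip between the trajectories trapped in the region and those passing by them. A weaker form of this condition characterizes the observables that linear predictors of any kind can track, to any uniform accuracy, until the trajectory leaves the region. The construction also gives exact finite-dimensional linearizations. Near an equilibrium in $\Rb^n$ that is an isolated invariant set, however degenerate, the flow embeds topologically in a linear saddle of dimension $4n+2$. If the vector field is smooth and the region traps only finitely many hyperbolic equilibria and periodic orbits, then there is a $C^r$ embedding in a linear system for every finite $r$, with no non-resonance assumption. For the Van der Pol and damped Duffing oscillators, the results identify exactly the compact regions on which the state is linearly predictable in this sense.
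\end{abstract}

\section{Introduction}

Koopman operator methods replace a nonlinear system by a linear one that evolves in a lifted space, so that linear tools can be used for prediction and control~\cite{km18}. If the lifting consists of eigenfunctions, the lifted dynamics is exact and the only error is the distance from the observable of interest to their span. The scope of the approach is therefore set by a completeness question: which observables can be approximated by linear combinations of eigenfunctions?

Korda and Mezi\'c~\cite{km20} answered this question for a region obtained by flowing a non-recurrent set over a finite time. There, every continuous observable can be approximated uniformly. Such a region contains no equilibrium, periodic orbit or other recurrent trajectory, and they left the recurrent case open.

In this work we answer the question for \emph{every} compact region $X$. The answer involves the \emph{trapped set} $X_\infty$, which is the union of the trajectories that stay in $X$ for all positive and negative times. Every observable vanishing on $X_\infty$ can be approximated (Theorem~\ref{thm:transient}). A general observable can be approximated if and only if it is \emph{coherent} (Theorem~\ref{thm:main}). Roughly, this means that whenever a piece of trajectory in $X$ starts near a trapped point and ends near the trapped set, the observable ends with nearly the value it has along the trapped trajectory, however long the piece is. The main step is to extend eigenfunctions from $X_\infty$ to $X$ without any hyperbolicity and without any regularity of the boundary.

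The same condition limits other methods. If an observable is not coherent, then no predictor with a diagonalizable matrix can track it to arbitrary accuracy over the whole stay in $X$, whatever lifting is used, continuous or not. Jordan blocks can do strictly more, and Theorem~\ref{thm:jordan} says exactly how much more.

Finitely many eigenfunctions often determine the state, which yields counterparts of the two classical linearization theorems at the price of additional dimensions. The hyperbolicity assumption of the Hartman--Grobman theorem~\cite{hartman} is replaced by the requirement that the equilibrium be an isolated invariant set (Theorem~\ref{thm:finite}). The non-resonance assumption of Sternberg's theorem~\cite{sternberg} is removed for every finite order of smoothness, once generalized eigenfunctions are admitted (Theorem~\ref{thm:smooth}). Both embeddings are valid on the whole region. For smooth planar systems with hyperbolic equilibria and cycles, and for smooth Axiom~A systems, approximate linear predictability of the state already implies the existence of an exact $C^r$ embedding (Corollary~\ref{cor:equiv}).

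Eigenfunctions on non-recurrent domains go back to the open eigenfunctions of~\cite{mezic20} and were developed further in~\cite{bollt,bevanda}. On a compact invariant set, completeness is part of the classical theory of almost periodic functions~\cite{lz}. Basins of hyperbolic attractors are treated in~\cite{lan,kr}, and asymptotically stable equilibria without hyperbolicity in~\cite{ks}. The closest earlier work is that of Kvalheim and Arathoon~\cite{ka}, who characterize the compact invariant sets and the basins of attraction that embed in linear flows, in terms of torus actions and asymptotic phase. Liu, Ozay and Sontag~\cite{los} show that multiple limit sets obstruct continuous one-to-one linear immersions, under assumptions that include forward invariance and precompact trajectories; see~\cite{ak} for examples outside those assumptions. These characterizations do not cover regions that trajectories both enter and leave, such as a neighborhood of a saddle. There, asymptotic phase is no longer sufficient, as an example in Section~\ref{sec:span} shows. That Jordan blocks can absorb resonances is known when there are finitely many of them, as for a sink~\cite{gaeta}; a saddle may have infinitely many.

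\paragraph{Notation} The space $\C(X)$ of continuous complex-valued functions on $X$ carries the supremum norm. The distance to the empty set is $+\infty$, and $|I|\in[0,\infty]$ is the length of an interval $I$. A trigonometric polynomial is a finite sum $\sum c_\omega e^{i\omega t}$ with arbitrary real frequencies. Smooth means $C^\infty$. A function vanishes to order $m$ on a set if its derivatives of order less than $m$ vanish there. The letter $c_0$ denotes a constant that may change from line to line. The classical facts (A1), (A2) and (H1)--(H4) used in the proofs are stated in the Appendix.

\section{Koopman operator on a compact region}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x)
\end{equation}
with $f$ Lipschitz on $\Rb^n$, and let $X\subset\Rb^n$ be any compact set. Only the values of $f$ near $X$ matter, so we cut $f$ off and assume that it has compact support. The flow $S_t$ is then defined for all $t\in\Rb$, and $\Kc_tg=g\circ S_t$ is the Koopman operator. Let $\kappa_0$ be the Lipschitz constant of $f$. If $f$ is $C^r$, let $\kappa_r\ge\kappa_0$ be such that the derivatives of $S_t$ of orders $1,\dots,r$ are $O(e^{\kappa_r|t|})$, uniformly in $x$.

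\paragraph{Visits and the trapped set} For $x\in X$, let $I(x)$ be the largest interval containing $0$ on which $S_t(x)\in X$. The set $\{S_t(x): t\in I(x)\}$ is the \emph{visit} through $x$. The visits partition $X$. The sets
\[
X_+=\{x: [0,\infty)\subset I(x)\},\qquad X_-=\{x:(-\infty,0]\subset I(x)\},\qquad X_\infty=X_+\cap X_-
\]
are compact unions of visits. We call $X_\infty$ the \emph{trapped set}; it is the maximal invariant subset of $X$~\cite{conley}. Compactness gives three facts.
\begin{itemize}
\item[(F1)] Let $x_k\to x$ and $t_k\in I(x_k)$. If $t_k\to t$, then $t\in I(x)$. If $t_k\to\pm\infty$, then $x\in X_\pm$.
\item[(F2)] For each $\delta>0$ there is $R$ such that $[-R,R]\subset I(x)$ implies $\dist(x,X_\infty)<\delta$.
\item[(F3)] Any open set containing $X_\infty$ contains the trapped set of every sufficiently small compact neighborhood of $X$.
\end{itemize}

\paragraph{Eigenfunctions} An eigenfunction on $X$ with eigenvalue $\lambda\in\Cb$ is a function $\phi\in\C(X)$ such that
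\begin{equation}\label{eq:eig}
\phi(S_t(x))=e^{\lambda t}\phi(x)\qquad\text{for all }x\in X,\ t\in I(x).
\end{equation}
It is convenient to allow $\phi=0$. Products and conjugates of eigenfunctions are eigenfunctions. Since $\phi$ is bounded, it vanishes on $X_\infty$ unless $\lambda$ is purely imaginary.

\subsection{Linear predictors}

Let $h\in\C(X)$ be an observable. Vector observables, such as the state, are treated componentwise. A \emph{linear predictor of accuracy $\eps$} consists of $A\in\Cb^{N\times N}$, $C\in\Cb^{1\times N}$ and an arbitrary lifting $z:X\to\Cb^N$ such that
\begin{equation}\label{eq:pred}
|h(S_t(x))-Ce^{At}z(x)|\le\eps\qquad\text{for all }x\in X,\ 0\le t\in I(x).
\end{equation}
The horizon is thus the whole remaining stay in $X$, which may be infinite. We call $h$ \emph{linearly predictable} if it has such a predictor for every $\eps>0$.

Let $\Vc$ be the span of the functions $t^je^{\lambda t}$, where $\lambda$ is an eigenvalue of $A$ and $j<N$; if $A$ is diagonalizable, take only $j=0$. This space is finite-dimensional and translation invariant. Starting the predictor at the left end of an interval shows that
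\begin{equation}\label{eq:V}
\text{for each compact interval $J\subset I(x)$ there is $p\in\Vc$ with }\sup_{t\in J}|h(S_t(x))-p(t)|\le\eps .
\end{equation}

\paragraph{Goals} The first goal is to characterize the closed span of the eigenfunctions and the linearly predictable observables (Section~\ref{sec:trapped}). The second is to decide when finitely many eigenfunctions, or generalized eigenfunctions, determine the state (Section~\ref{sec:embed}).

\section{Trapped sets and eigenfunctions}\label{sec:trapped}

In~\cite{km20}, an eigenfunction is generated by a boundary function on a non-recurrent set. A general region has no such set, and we use instead a source placed \emph{outside} the region. For $\lambda>0$ and a real smooth function $u$ with compact support in $\Rb^n\setminus X$, define
\begin{equation}\label{eq:source}
\phi^{\pm}_{\lambda,u}(x)=\int_0^\infty e^{-\lambda t}\,u(S_{\pm t}(x))\,dt .
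\end{equation}
This is the resolvent of the Koopman generator. Related integrals appear in the Laplace averages of~\cite{mohr} and the path integrals of~\cite{deka}.

\begin{lemma}\label{lem:source}
\begin{itemize}
\item[(a)] The function $\phi^\pm_{\lambda,u}$ is an eigenfunction with eigenvalue $\pm\lambda$ on a neighborhood of $X$. It is Lipschitz if $\lambda>\kappa_0$. It is $C^r$, with bounded derivatives, if $f$ is $C^r$ and $\lambda>\kappa_r$.
\item[(b)] Fix $\lambda>0$. If $x\in X\setminus X_\infty$ and $y\in X\setminus\{x\}$, then one of the functions $\phi^\pm_{\lambda,u}$ is nonzero at $x$, and one of them takes different values at $x$ and $y$.
\item[(c)] If $f$ is $C^r$ with $r\ge1$, $x\in X\setminus X_\infty$ and $\xi\in\Rb^n\setminus\{0\}$, then $\nabla\phi^\pm_{\lambda,u}(x)\cdot\xi\ne0$ for some choice of the sign, of $u$ and of $\lambda>\kappa_r$.
\end{itemize}
\end{lemma}
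\begin{proof}
We have $\phi^+_{\lambda,u}(S_s(x))=e^{\lambda s}\int_s^\infty e^{-\lambda t}u(S_t(x))\,dt$. This equals $e^{\lambda s}\phi^+_{\lambda,u}(x)$ if the trajectory avoids the support of $u$ between the times $0$ and $s$. The other sign is symmetric, and the regularity follows by estimating under the integral. This proves~(a).

For (b) and (c), reverse time if necessary so that $x\notin X_+$, and pick $x_1=S_{t_1}(x)\notin X$ with $t_1>0$. If $u\ge0$ and $u(x_1)>0$, then $\phi^+_{\lambda,u}(x)>0$.

For $y\in X$, let $\mu_y$ be the image of the measure $e^{-\lambda t}dt$ on $[0,\infty)$ under $t\mapsto S_t(y)$. Let $\sigma$ be a short arc of trajectory that starts at $x_1$ and misses $X$. If the forward trajectory of $y$ never reaches $x_1$, then $\mu_y(\sigma)=0$. If it first does so at time $t_y$, then $\mu_y(\sigma)=e^{-\lambda t_y}\beta$, where $\beta>0$ does not depend on $y$. Suppose that $\phi^+_{\lambda,u}(x)=\phi^+_{\lambda,u}(y)$ for all $u$. Then $\mu_x=\mu_y$ outside $X$, so $t_y=t_x$ and $y=x$. This proves~(b).

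For (c), choose $u$ so that the continuous function $t\mapsto\nabla(u\circ S_t)(x)\cdot\xi$ is nonzero at $t_1$. Its Laplace transform cannot vanish for all $\lambda>\kappa_r$.
\end{proof}

\begin{theorem}\label{thm:transient}
Fix $\lambda>0$. Every $h\in\C(X)$ vanishing on $X_\infty$ is a uniform limit of linear combinations of eigenfunctions with eigenvalues in $\lambda\Zb$. In particular, these eigenfunctions span a dense subspace of $\C(X)$ if $X_\infty$ is empty or is a single equilibrium.
\end{theorem}
\begin{proof}
The functions~(\ref{eq:source}) are real and vanish on $X_\infty$. By Lemma~\ref{lem:source}(b) they separate the points of the locally compact space $X\setminus X_\infty$ and have no common zero there. By the Stone--Weierstrass theorem, the algebra they generate is dense in the functions vanishing on $X_\infty$. This algebra is spanned by eigenfunctions with eigenvalues in $\lambda\Zb$. For the last claim, add the constants.
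\end{proof}

A region swept out in finite time by a compact non-recurrent set has an empty trapped set. Theorem~\ref{thm:transient} therefore recovers the completeness proved for such regions in~\cite[Theorem~2]{km20}, whose use of the Stone--Weierstrass theorem we have followed.

\subsection{Passages and coherence}

By Theorem~\ref{thm:transient}, only the values of $h$ on $X_\infty$ matter. The constraints on these values come from the trapped trajectories and also from those that pass by.

\begin{definition}
A \emph{passage} from $a\in X_\infty$ to $b\in X_\infty$ is a sequence $(x_k,t_k)$ with $x_k\in X$, $t_k\in I(x_k)$, $x_k\to a$ and $S_{t_k}(x_k)\to b$. It is \emph{short} if $|t_k|\le\delta_k|I(x_k)|$ for some positive $\delta_k\to0$. An observable $h$ is \emph{coherent} if
\begin{equation}\label{eq:coh}
h(S_{t_k}(a))\to h(b)
\end{equation}
for every passage, and \emph{weakly coherent} if this holds for every short passage.
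\end{definition}

Condition~(\ref{eq:coh}) is automatic when $t_k$ is bounded. By passing to subsequences, it suffices to check it when $t_k\to\pm\infty$. If $X$ is forward invariant, then all passages are short and the two notions agree.

\begin{lemma}\label{lem:ap}
If $h$ is weakly coherent, then the family $(h\circ S_t)_{t\in\Rb}$ is equicontinuous on $X_\infty$. The limits
\[
h_\omega=\lim_{T\to\infty}\frac1T\int_0^Te^{-i\omega s}\,h\circ S_s\,ds,\qquad\omega\in\Rb,
\]
exist in $\C(X_\infty)$ and are eigenfunctions on $X_\infty$, and their closed span contains $h|_{X_\infty}$. If $h$ is coherent, then $e^{i\omega t_k}h_\omega(a)\to h_\omega(b)$ for every passage.
\end{lemma}
\begin{proof}
Let $x_k\to a$ in $X_\infty$ and let $t_k$ be arbitrary. Since $|I(x_k)|=\infty$, every subsequence of $(x_k,t_k)$ has a further subsequence that is a short passage. Hence $h(S_{t_k}(x_k))-h(S_{t_k}(a))\to0$, which is equicontinuity. The claims about existence and span follow from~(A1).

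Now let $h$ be coherent and take a passage with $t_k\to+\infty$. The case $t_k\to-\infty$ is symmetric, and the bounded case is trivial. For $s\le0$, the sequence $(x_k,t_k+s)$ is eventually a passage from $a$ to $S_s(b)$. Thus $y_k(s)=h(S_{t_k+s}(a))$ tends to $y(s)=h(S_s(b))$ for all $s\le0$. The $y_k$ are translates of one almost periodic function, so they are relatively compact in the supremum norm on $\Rb$. Every limit point agrees with the almost periodic function $y$ on a half-line, hence everywhere by~(A2). Therefore $y_k\to y$ uniformly. Averaging against $e^{-i\omega s}$ gives the claim.
\end{proof}

\subsection{Extension of eigenfunctions from the trapped set}

We first construct a weight that discards a trajectory once it has left a neighborhood of $X$. The resulting time function is classical in the smooth case~\cite[Section~6.4]{dh}.

\begin{lemma}\label{lem:weight}
Let $X'$ be a compact neighborhood of $X$. There are an open set $U\supset X$ and a continuous function $w:[0,\infty)\times U\to[0,1]$ with the following properties.
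\begin{itemize}
\item[(a)] If $S_{[0,s]}(x)\subset U$, then $w(t,x)=1$ for $t\le s$, and $w(t,S_s(x))=w(t+s,x)$ for $t\ge0$.
\item[(b)] If $w(t,x)\ne0$, then $S_{[0,t]}(x)\subset X'$.
\item[(c)] If $f$ is $C^r$, then the $x$-derivatives of $w$ up to order $r$ grow at most exponentially in $t$, at a rate depending only on $f$ and $r$.
\end{itemize}
Moreover, if $X_\infty=\emptyset$, there is a real $\theta\in\C(X)$ with $\theta(S_t(x))=\theta(x)+t$ for all $t\in I(x)$.
\end{lemma}
\begin{proof}
Choose $d>0$ such that $X'$ contains the closed $3d$-neighborhood of $X$, and let $U$ be the open $d$-neighborhood. Take a smooth $V:\Rb^n\to[0,1]$ that is $0$ on $U$ and $1$ at distance at least $2d$ from $X$. A trajectory needs time at least $\tau=d/(1+\|f\|_\infty)$ to go from distance $2d$ to distance $3d$. Take a smooth $\chi:\Rb\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[\tau,\infty)$. Then
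\[
w(t,x)=\chi\Big(\int_0^tV(S_s(x))\,ds\Big)
\]
satisfies (a)--(c).

If $X_\infty=\emptyset$, use (F3) to choose $X'$ with empty trapped set. By (F2) and (b), $w$ vanishes for large $t$, uniformly in $x$. By (a), the function $\theta(x)=-\int_0^\infty w(t,x)\,dt$ has the required property.
\end{proof}

\begin{lemma}\label{lem:extend}
Let $\phi_0$ be an eigenfunction on $X_\infty$ with eigenvalue $i\omega$, $\omega\in\Rb$. If $e^{i\omega t_k}\phi_0(a)\to\phi_0(b)$ for every passage, then $\phi_0$ extends to an eigenfunction on $X$ with the same eigenvalue.
\end{lemma}
\begin{proof}
We may assume $X_\infty\ne\emptyset$. For $g\in\C(X)$ and a nonempty closed set $F\subset X$, put
\[
\Delta_{g,F}(\delta)=\sup\big\{|g(S_t(x))-e^{i\omega t}g(x)| : t\in I(x),\ \dist(x,F)\le\delta,\ \dist(S_t(x),F)\le\delta\big\}.
\]
By the hypothesis and compactness,
\begin{equation}\label{eq:defect}
\lim_{\delta\to0}\Delta_{g,X_\infty}(\delta)=0\quad\text{for every continuous extension $g$ of $\phi_0$.}
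\end{equation}

\textbf{Step 1 (infinite visits).} Let $g_0$ be a continuous extension of $\phi_0$. By (F2), $\dist(S_t(x),X_\infty)\to0$ as $t\to+\infty$, uniformly for $x\in X_+$. By~(\ref{eq:defect}), $e^{-i\omega t}g_0\circ S_t$ therefore converges uniformly on $X_+$. The limit is continuous, satisfies~(\ref{eq:eig}) on $X_+$, and equals $\phi_0$ on $X_\infty$. Letting $t\to-\infty$ does the same on $X_-$. This defines an eigenfunction on $F=X_+\cup X_-$. Let $g\in\C(X)$ be a continuous extension of it.

\textbf{Step 2 (the defect near $F$).} We claim that $\Delta_{g,F}(\delta)\to0$. It suffices to consider sequences $x_k\to x\in F$ and $y_k=S_{t_k}(x_k)\to y\in F$, with $t_k\in I(x_k)$ convergent in $[-\infty,\infty]$, and to show that $g(y_k)-e^{i\omega t_k}g(x_k)\to0$. For a finite limit this follows from (F1) and Step~1.

Otherwise, exchange $x_k$ and $y_k$ if necessary so that $t_k\to+\infty$. Then $x\in X_+$ and $y\in X_-$. Fix $\delta>0$ and take $R$ from (F2). By Step~1,
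\[
g(S_R(x_k))-e^{i\omega R}g(x_k)\to0,\qquad g(y_k)-e^{i\omega R}g(S_{-R}(y_k))\to0 .
\]
For large $k$, both $S_R(x_k)$ and $S_{-R}(y_k)$ are within $\delta$ of $X_\infty$. Hence
\[
\limsup_k|g(y_k)-e^{i\omega t_k}g(x_k)|\le\Delta_{g,X_\infty}(\delta),
\]
and the claim follows from~(\ref{eq:defect}). Since $\Delta_{g,F}$ is bounded and nondecreasing, there is a continuous function $\eta>\Delta_{g,F}$ on $(0,\infty)$ with $\eta(\delta)\to0$ as $\delta\to0$.

\textbf{Step 3 (one finite visit).} The set $O=X\setminus F$ is open in $X$ and is the union of the visits of finite length. Let $v$ be such a visit, and let $x_v$ be a point of $v$ closest to $F$. Choose a compact neighborhood $Y\subset O$ of $v$ in $X$. Its trapped set is empty, so Lemma~\ref{lem:weight} gives a time function $\theta$ on $Y$. Then
\[
\psi_v=g(x_v)\,e^{i\omega(\theta-\theta(x_v))}
\]
is an eigenfunction on $Y$. For $x\in v$, the choice of $x_v$ gives $|\psi_v(x)-g(x)|\le\Delta_{g,F}(\dist(x,F))$. Consequently
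\begin{equation}\label{eq:close}
|\psi_v(x)-g(x)|<\eta(\dist(x,F))
\end{equation}
on a set $N_v\subset Y$ that contains $v$ and is open in $X$.

\textbf{Step 4 (gluing).} Let $q$ be the quotient map of $O$ that collapses each visit to a point. We check that $q$ is closed. Let $Z$ be closed in $O$, and suppose that $x_k\to x\in O$ and $S_{t_k}(x_k)\in Z$ with $t_k\in I(x_k)$. By (F1) the $t_k$ are bounded, and any limit point $t$ lies in $I(x)$. Thus $S_t(x)\in O$, and so $S_t(x)\in Z$. This shows that the union of the visits meeting $Z$ is closed in $O$.

The fibers of $q$ are compact. The image of a metrizable space under a closed continuous map with compact fibers is metrizable~\cite[Section~4.4]{engelking}. Hence there is a locally finite partition of unity $(\chi_v)$ on $q(O)$ subordinate to the open cover by the sets $q(O)\setminus q(O\setminus N_v)$. Define
\[
\phi=\sum_v(\chi_v\circ q)\,\psi_v\ \text{ on }O,\qquad\phi=g\ \text{ on }F .
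\]
Each $\chi_v\circ q$ is constant on visits, and is nonzero only on visits contained in $N_v$. Therefore $\phi$ satisfies~(\ref{eq:eig}) on every visit. It is continuous on $O$. Averaging~(\ref{eq:close}) gives $|\phi-g|\le\eta(\dist(\cdot,F))$ on $O$, so $\phi$ is continuous at the points of $F$ as well.
\end{proof}

\subsection{Span of the eigenfunctions}\label{sec:span}

The next lemma shows that coherence is forced on every linear predictor, including those whose lifting has nothing to do with eigenfunctions.

\begin{lemma}\label{lem:necessary}
A linearly predictable observable is weakly coherent. If its predictors can be chosen with $A$ diagonalizable, then it is coherent.
\end{lemma}
\begin{proof}
Fix a predictor of accuracy $\eps$. For $a\in X_\infty$, apply~(\ref{eq:V}) on $[-k,k]$ and take a limit point in $\Vc$. This gives $p\in\Vc$ within $\eps$ of $h(S_t(a))$ on all of $\Rb$. Being bounded, $p$ is a trigonometric polynomial. Since $\eps$ is arbitrary, $t\mapsto h(S_t(a))$ is almost periodic for every $a\in X_\infty$.

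Take a passage with $t_k\to+\infty$; the case $t_k\to-\infty$ is symmetric. If $A$ is diagonalizable, let $J_k=[0,t_k]$. Otherwise assume that the passage is short, and choose compact intervals with $[0,t_k]\subset J_k\subset I(x_k)$ and $t_k/|J_k|\to0$. Let $p_k=\sum_\lambda q_{k,\lambda}(t)e^{\lambda t}$ be given by~(\ref{eq:V}) on $J_k$, where the $q_{k,\lambda}$ are polynomials.

The projection of $\Vc$ onto each term commutes with translations, and the supremum over a unit interval is a norm on $\Vc$. Hence each term is bounded on $J_k$, uniformly in $k$. For some $\nu>0$, the terms with $\operatorname{Re}\lambda<0$ are then $O(e^{-\nu t})$ on $[0,t_k]$, and those with $\operatorname{Re}\lambda>0$ are $O(e^{-\nu(t_k-t)})$. For imaginary $\lambda$, the polynomial $q_{k,\lambda}$ is constant in the diagonalizable case. In the other case, Markov's inequality bounds its derivative on $J_k$ by $c_0/|J_k|$, so it varies by $o(1)$ on $[0,t_k]$. Along a subsequence there is therefore a trigonometric polynomial $p$ such that, uniformly on $[0,t_k]$,
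\begin{equation}\label{eq:layers}
|h(S_t(x_k))-p(t)|\le\eps+c_0\big(e^{-\nu t}+e^{-\nu(t_k-t)}\big)+o(1).
\end{equation}
We may also assume that $p(t_k+\cdot)$ converges uniformly to a trigonometric polynomial $\tilde p$.

Letting $k\to\infty$ in~(\ref{eq:layers}) with $t$ fixed gives $|h(S_t(a))-p(t)|\le\eps+c_0e^{-\nu t}$ for $t\ge0$. By~(A2), the left side is at most $\eps$ for all $t$. The same argument with $t=t_k+s$, $s\le0$, gives $|h(S_s(b))-\tilde p(s)|\le\eps$ for all $s$. Hence $\limsup|h(S_{t_k}(a))-h(b)|\le2\eps$ along the subsequence. This applies to every subsequence of the passage and every $\eps$, which proves~(\ref{eq:coh}).
\end{proof}

We can now give the main result.

\begin{theorem}\label{thm:main}
Let $f$ be Lipschitz, $X$ compact and $h\in\C(X)$. The following are equivalent.
\begin{itemize}
\item[(i)] $h$ lies in the closed span of the eigenfunctions on $X$.
\item[(ii)] For every $\eps>0$, $h$ has a linear predictor of accuracy $\eps$ with $A$ diagonalizable and an arbitrary, possibly discontinuous, lifting.
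\item[(iii)] $h$ is coherent.
\end{itemize}
In particular, the eigenfunctions span a dense subspace of $\C(X)$ if and only if the state is coherent, that is, $S_{t_k}(a)\to b$ for every passage.
\end{theorem}
\begin{proof}
For (i)$\Rightarrow$(ii), use the eigenfunctions as the lifting. The implication (ii)$\Rightarrow$(iii) is Lemma~\ref{lem:necessary}.

Assume (iii) and fix $\eps>0$. By Lemma~\ref{lem:ap}, a finite combination of the $h_\omega$ is within $\eps$ of $h$ on $X_\infty$, and each $h_\omega$ satisfies the hypothesis of Lemma~\ref{lem:extend}. Extending them gives a combination $g$ of eigenfunctions on $X$ with $|h-g|\le\eps$ on $X_\infty$. Then $h-g$ is within $\eps$ of a continuous function vanishing on $X_\infty$, and Theorem~\ref{thm:transient} gives~(i).

Finally, if the state is coherent, then so is every continuous function of it.
\end{proof}

\begin{corollary}\label{cor:orbits}
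Suppose that $X_\infty$ is a finite union of equilibria, of any type, and of hyperbolic periodic orbits near which $f$ is smooth. Then the eigenfunctions span a dense subspace of $\C(X)$.
\end{corollary}
\begin{proof}
Take a passage with $t_k\to+\infty$; the other sign is symmetric. The distance from $S_t(x_k)$ to $X_\infty$ tends to zero uniformly on $[0,t_k]$. Near the two ends this follows from continuity, and in between from (F2). Hence $a$ and $b$ lie on the same orbit $\gamma$, and the whole segment stays close to $\gamma$. If $\gamma$ is an equilibrium, then $S_{t_k}(a)=b$.

If $\gamma$ has period $T$, extend its time parameter to a smooth map $\theta$ from a neighborhood of $\gamma$ to $\Rb/T\Zb$. Then $\nabla\theta\cdot f=1+O(\dist(\cdot,\gamma))$. By (H2) and dominated convergence, $\int_0^{t_k}\dist(S_t(x_k),\gamma)\,dt\to0$. Therefore $\theta(a)+t_k\to\theta(b)$, which means $S_{t_k}(a)\to b$.
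\end{proof}

\paragraph{Example (phase slip)} Coherence cannot be read off from the trapped set and the asymptotic phase alone. On the solid torus $X=(\Rb/2\pi\Zb)\times[-1,1]^2$, viewed as a subset of $\Rb^3$, consider
\[
\dot\theta=1+y_1y_2,\qquad\dot y_1=-y_1(y_1^2+y_2^2),\qquad\dot y_2=y_2(y_1^2+y_2^2).
\]
The trapped set is the periodic orbit $y=0$. On $X_+\cup X_-$ we have $\dot\theta=1$, so every trajectory asymptotic to this orbit is exactly in phase with it.

The product $\rho=y_1y_2$ is conserved. For $\rho\ne0$, write $|y_1|=|\rho|^{1/2}e^{-\sigma}$ and $|y_2|=|\rho|^{1/2}e^{\sigma}$. Then $\dot\sigma=2|\rho|\cosh2\sigma$, so $\sigma$ crosses the whole real line in time $\pi/(4|\rho|)$. Let $\rho_k\downarrow0$, and follow the trajectory from $\sigma=-s_k$ to $\sigma=s_k$, where $s_k\to\infty$ and $\rho_k^{1/2}e^{s_k}\to0$. This is a passage that gains the phase $\rho_kt_k\to\pi/4$. Thus $e^{i\theta}$ is not in the closed span of the eigenfunctions. It is, however, weakly coherent, because $|I(x)|\le\pi/(4|\rho|)$ forces $\rho_kt_k\to0$ on short passages.

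\subsection{Predictors with Jordan blocks}

By the following theorem, the observable of the last example is linearly predictable, although no diagonalizable predictors can achieve this.

\begin{theorem}\label{thm:jordan}
Let $f$ be Lipschitz and $X$ compact. An observable $h\in\C(X)$ is linearly predictable if and only if it is weakly coherent. In that case the liftings can be chosen continuous.
\end{theorem}
\begin{proof}
Necessity is Lemma~\ref{lem:necessary}. Let $h$ be weakly coherent and fix $\eps>0$. By compactness and the equicontinuity in Lemma~\ref{lem:ap}, there is $\delta>0$ such that
\begin{equation}\label{eq:track}
|h(S_t(x))-h(S_t(a))|\le\eps
\end{equation}
whenever $a\in X_\infty$, $|x-a|<\delta$, $t\in I(x)$, $\dist(S_t(x),X_\infty)<\delta$ and $|t|\le\delta|I(x)|$. Take $R$ from (F2). Lemma~\ref{lem:ap} also gives a finite set $\Omega\subset\Rb$ and trigonometric polynomials $p_a$, $a\in X_\infty$, with frequencies in $\Omega$ and uniformly bounded coefficients, such that $|h(S_t(a))-p_a(t)|\le\eps$ for all $t$.

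\textbf{Step 1 (the middle of a segment).} Let $[0,\ell]\subset I(x)$ with $\ell\ge2R+2$, and put $y(t)=h(S_t(x))$. For $j=0,\dots,d$, let $s_j$ be the point of $[R,\ell-R]$ closest to $j\ell/d$, and choose $a_j\in X_\infty$ within $\delta$ of $S_{s_j}(x)$. By~(\ref{eq:track}),
\[
|y(t)-p_{a_j}(t-s_j)|\le2\eps\qquad\text{if }t\in[R,\ell-R]\text{ and }|t/\ell-j/d|\le\delta .
\]
Combine these approximations with Bernstein weights:
\[
p(t)=\sum_{j=0}^d\binom dj\Big(\frac t\ell\Big)^j\Big(1-\frac t\ell\Big)^{d-j}p_{a_j}(t-s_j).
\]
By Chebyshev's inequality, the weights with $|t/\ell-j/d|>\delta$ sum to at most $1/(4d\delta^2)$. Hence $|y-p|\le3\eps$ on $[R,\ell-R]$ for some $d$ independent of $x$ and $\ell$.

\textbf{Step 2 (the two ends).} The residuals $e=y-p$ are bounded and equicontinuous on $[0,\ell]$, uniformly in $x$ and $\ell$. Let $\beta:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,R]$ and to $0$ on $[R+1,\infty)$. The functions $e_1(t)=\beta(t)e(t)$ and $e_2(t)=\beta(t)e(\ell-t)$, extended by zero, range over a relatively compact subset of $\C_0[0,\infty)$, the space of continuous functions vanishing at infinity. Moreover,
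\[
|e(t)-e_1(t)-e_2(\ell-t)|\le3\eps\quad\text{on }[0,\ell].
\]
The outputs of segments with $\ell<2R+2$ are also restrictions of members of a relatively compact subset of $\C_0[0,\infty)$.

The functions $e^{-jt}$, $j\ge1$, span a dense subspace of $\C_0[0,\infty)$. So there is a single $d'$ such that those with $j\le d'$ approximate every member of both subsets within $\eps$. It follows that the output of every compact segment is within $5\eps$ of
\[
\Vc=\operatorname{span}\{t^je^{i\omega t}:j\le d,\ \omega\in\Omega\}+\operatorname{span}\{e^{\pm jt}:1\le j\le d'\}.
\]
Taking a limit point in $\Vc$ extends this to $[0,\infty)$ for $x\in X_+$. With $A=d/dt$ on $\Vc$ and $C$ the evaluation at $0$, we obtain a predictor of accuracy $5\eps$.

\textbf{Step 3 (continuity of the lifting).} Rename this accuracy $\eps$. Let $Z_\alpha(x)$ be the closed convex set of all $p\in\Vc$ with $|h(S_t(x))-p(t)|\le\alpha$ for $0\le t\in I(x)$. Thus $Z_\eps(x)\ne\emptyset$. We claim that
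\begin{equation}\label{eq:lsc}
x_k\to x\in X_+,\quad p\in Z_\alpha(x)\qquad\Longrightarrow\qquad\dist(p,Z_{\alpha+2\eps}(x_k))\to0 .
\end{equation}
We may pass to subsequences. If $\sup I(x_k)$ is bounded, then $p$ itself eventually lies in $Z_{\alpha+2\eps}(x_k)$. If $\sup I(x_k)\to\infty$, choose $p_k\in Z_\eps(x_k)$. A subsequence converges to some $p_\infty\in Z_\eps(x)$, and $|p-p_\infty|\le\alpha+\eps$ on $[0,\infty)$. Then $p_k+p-p_\infty\in Z_{\alpha+2\eps}(x_k)$, which proves~(\ref{eq:lsc}).

If in addition $x_k\in X_+$, then $p_k-p_\infty$ lies in the finite-dimensional subspace of functions bounded on $[0,\infty)$, so it tends to zero uniformly there. Hence each $p\in Z_\eps(x)$ lies in $Z_{4\eps}(x')$ for all $x'\in X_+$ near $x$. A partition of unity on $X_+$ now gives a continuous selection of $Z_{4\eps}$. Extend it to a continuous map $\tilde z:X\to\Vc$.

For $x\notin X_+$, let $p_x$ be a point of $Z_{6\eps}(x)$ closest to $\tilde z(x)$. By (F1), $p_x\in Z_{7\eps}(x')$ for all $x'\in X$ in a ball around $x$, whose radius we take smaller than $\dist(x,X_+)/2$. Define $z$ on $X\setminus X_+$ by combining the $p_x$ with a partition of unity subordinate to these balls, and put $z=\tilde z$ on $X_+$. By~(\ref{eq:lsc}), $p_x\to\tilde z(x_0)$ as $x\to x_0\in X_+$. So $z$ is a continuous lifting of accuracy $7\eps$.
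\end{proof}

\section{Exact finite-dimensional embeddings}\label{sec:embed}

So far the observable has been recovered linearly and approximately. We now ask when a finite lifting with exactly linear dynamics loses no information about the state.

\begin{theorem}\label{thm:finite}
Let $f$ be Lipschitz and $X$ compact. Finitely many eigenfunctions form a one-to-one map on $X$ if and only if the state is coherent and finitely many eigenfunctions on $X_\infty$ separate the points of $X_\infty$. In that case, if $m$ suffice on $X_\infty$, then $m+4n+2$ suffice on $X$.

In particular, let $X_\infty$ be empty or a single equilibrium, and let $\lambda>\kappa_0$. Then there is a one-to-one Lipschitz map $(P,Q):X\to\Rb^{2n+1}\times\Rb^{2n+1}$ that sends every visit to a solution of
\[
\dot P=\lambda P,\qquad\dot Q=-\lambda Q .
\]
This map can be taken $C^r$ if $f$ is $C^r$ and $\lambda>\kappa_r$.
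\end{theorem}
\begin{proof}
If finitely many eigenfunctions separate the points of $X$, then the eigenfunctions have dense span by the Stone--Weierstrass theorem. The state is then coherent by Theorem~\ref{thm:main}, and the restrictions separate the points of $X_\infty$.

Conversely, if the state is coherent, every eigenfunction on $X_\infty$ extends to $X$ by Lemma~\ref{lem:extend}. It remains to separate the pairs $(x,y)$ with $x\notin X_\infty$ and $y\ne x$. We use a random version of Whitney's argument, as in~\cite{syc}. Fix $\lambda>\kappa_0$. By Lemma~\ref{lem:source}(b) and the Lindel\"of property, countably many functions $\phi_j^\pm=\phi^\pm_{\lambda,u_j}$ separate all these pairs. Rescale them so that their supremum norms and Lipschitz constants are summable, and also their $C^r$ norms in the $C^r$ case. Set
\[
P_i=\sum_j\xi_{ij}\phi_j^+,\qquad Q_i=\sum_j\xi_{ij}\phi_j^-,\qquad i=1,\dots,2n+1,
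\]
where the $\xi_{ij}$ are independent and uniform on $[-1,1]$. These are eigenfunctions with a deterministic Lipschitz bound.

Fix $j$ and an integer $k\ge1$, and let $D=\{(x,y)\in X^2:|\phi_j^+(x)-\phi_j^+(y)|\ge1/k\}$. For $(x,y)\in D$, conditioning on all $\xi_{ij'}$ with $j'\ne j$ shows that $|P(x)-P(y)|\le\rho$ has probability $O(\rho^{2n+1})$. The set $D$ has a $\rho$-net with $O(\rho^{-2n})$ points. Hence the probability that $P(x)=P(y)$ for some $(x,y)\in D$ is $O(\rho)$ for all small $\rho$, and so it is zero. The same holds for $\phi_j^-$ and $Q$. A countable union over $j$ and $k$ finishes the proof.
\end{proof}

The condition on $X_\infty$ was characterized in~\cite{ka}: the flow on $X_\infty$ must be a one-parameter subgroup of a torus action with finitely many orbit types. The second part of the theorem applies to a neighborhood of any equilibrium that is an isolated invariant set. This hypothesis is also necessary, since the origin is the only bounded trajectory of a linear saddle.

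\subsection{Generalized eigenfunctions and resonances}

The inverse of the map in Theorem~\ref{thm:finite} is continuous, but need not be differentiable. A \emph{$C^r$ linear embedding} of $X$, $r\ge1$, is a $C^r$ embedding $\Phi$ of an open neighborhood of $X$ into some $\Cb^N$ such that
\begin{equation}\label{eq:embed}
D\Phi\, f=A\Phi
\end{equation}
for a constant matrix $A$. When $A$ is in Jordan form, the components of any solution of~(\ref{eq:embed}) are generalized eigenfunctions.

\begin{theorem}\label{thm:smooth}
Let $f$ be smooth, let $X$ be compact, and suppose that $X_\infty$ is a finite union of equilibria and periodic orbits.
\begin{itemize}
\item[(a)] If they are all hyperbolic, then $X$ has a $C^r$ linear embedding for every finite $r\ge1$. Every $C^r$ function defined near $X$ is then a limit of linear combinations of $C^r$ generalized eigenfunctions, uniformly on $X$ together with all derivatives up to order $r$.
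\item[(b)] Conversely, if $X_\infty$ lies in the interior of $X$ and $X$ has a $C^1$ linear embedding, then they are all hyperbolic.
\end{itemize}
\end{theorem}
\begin{proof}
Steps 1--4 prove (a) and Step~5 proves (b). Fix $r$ and an orbit $\gamma\subset X_\infty$. Let $T$ be its period, with $T=1$ for an equilibrium. Let $L$ be one of the functionals
\begin{equation}\label{eq:functionals}
g\mapsto g(x),\qquad g\mapsto g(x)-g(y),\qquad g\mapsto\nabla g(x)\cdot\xi,
\end{equation}
where $x,y\in\gamma$, $x\ne y$ and $\xi\ne0$. We first construct a $C^r$ solution $\Psi$ of an equation of the form~(\ref{eq:embed}) near $X$, with $L\Psi\ne0$ and $\Psi=0$ on $X_\infty\setminus\gamma$.

\textbf{Step 1 (solution to high order along $\gamma$).} Let $\Ic^j$ be the space of smooth functions vanishing to order $j$ on $\gamma$. The map $S_T$ fixes $\gamma$ pointwise. An element of $\Ic^j/\Ic^{j+1}$ is a field of homogeneous polynomials of degree $j$ on the normal spaces of $\gamma$, and $\Kc_T$ acts on it pointwise through the linearization of $S_T$. These linear maps are invertible and mutually conjugate. By the Cayley--Hamilton theorem, there is a polynomial $q_j$ with nonzero roots such that $q_j(\Kc_T)\Ic^j\subset\Ic^{j+1}$.

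Let $m>r$ be an integer, to be chosen later. The polynomial $q_0q_1\cdots q_{2m-1}$, evaluated at $\Kc_T$, sends every smooth function into $\Ic^{2m}$. So every smooth function is a sum of functions $g$ satisfying $(\Kc_T-\mu)^kg\in\Ic^{2m}$ for some $k$ and some $\mu\ne0$. Choose one with $Lg\ne0$. Then $g\notin\Ic^2$, while both $(\Kc_T-\mu)^kg$ and $(q_0q_1)(\Kc_T)g$ lie in $\Ic^2$. Hence $\mu$ is a root of $q_0q_1$. Thus $\mu$ belongs to a finite set \emph{independent of $m$}, although $k$ may grow with $m$.

Put $G=(g,\Kc_Tg,\dots,\Kc_T^{k-1}g)^\top$. Then $G\circ S_T=MG$ modulo $\Ic^{2m}$, for a matrix $M$ whose only eigenvalue is $\mu$. Write $M=e^{TJ_0}$. For $j\in\Zb$, set
\[
J_j=J_0+\frac{2\pi ij}{T}\,\mathbf{I},\qquad G_j=\int_0^Te^{-J_jt}\,G\circ S_t\,dt .
\]
Then $DG_j\,f-J_jG_j=M^{-1}G\circ S_T-G$ vanishes to order $2m$ on $\gamma$. Up to a factor, the vectors $LG_j$ are the Fourier coefficients of the continuous function $t\mapsto e^{-J_0t}L(G\circ S_t)$ on $[0,T]$, which is nonzero at $t=0$. So $LG_j\ne0$ for some $j$. Fix this $j$ and write $J=J_j$. There is a number $\alpha$, independent of $m$, such that
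\begin{equation}\label{eq:growth}
\|e^{Jt}\|=O(e^{\alpha|t|}).
\end{equation}

\textbf{Step 2 (long stays end near the unstable manifold).} By (F3) and (H1), $X$ has a compact neighborhood $X'$ with the same trapped set. Let $B_0\subset X'$ be a small compact neighborhood of $\gamma$, disjoint from $X_\infty\setminus\gamma$, and let $W^u,W^s$ be as in (H1).

There are a neighborhood $B\subset B_0$ of $\gamma$ and a number $R$ such that $y\in B$, $t\ge R$ and $S_{[-t,0]}(y)\subset X'$ imply $S_{[R-t,0]}(y)\subset B_0$. Otherwise there would be points $y_k$ tending to $\gamma$ whose backward trajectories reach $\partial B_0$ and then remain in $X'$ for a further time $k$. The time taken to reach $\partial B_0$ tends to infinity. The first hitting points would thus accumulate at a point of $\partial B_0$ trapped in $X'$, which is impossible.

After shrinking $B$, (H2) therefore gives $\nu>0$ such that
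\begin{equation}\label{eq:near}
y\in B,\quad S_{[-t,0]}(y)\subset X'\qquad\Longrightarrow\qquad\dist(y,W^u)\le c_0e^{-\nu t}.
\end{equation}
The same holds for $W^s$ with time reversed.

\textbf{Step 3 (removal of the error).} Let $H$ be $G_j$ multiplied by a smooth cutoff that is supported in the interior of $B$ and equals $1$ near $\gamma$. The error $E=DH\,f-JH$ vanishes to order $2m$ on $\gamma$. As in the proof of Sternberg's theorem, we split it as $E=E^u+E^s$, where both terms are smooth and supported in $B$, $E^u$ vanishes to order $m$ on $W^u$, and $E^s$ vanishes to order $m$ on $W^s$.

By a partition of unity, it suffices to do this locally. Near a point of $\gamma$, use the coordinates of (H1). Taylor's formula writes $E$ as a sum of smooth multiples of monomials of degree $2m$ in $(\xi^s,\xi^u)$, and each monomial has degree at least $m$ in $\xi^s$ or in $\xi^u$. Any other point has a neighborhood that misses $W^u$ or $W^s$, and there the splitting is trivial.

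Let $w^+$ and $w^-$ be the weights of Lemma~\ref{lem:weight} for $X'$ and the vector fields $f$ and $-f$. On $U$, define
\begin{align*}
\Psi^+(x)&=\int_0^\infty w^+(t,x)\,e^{-Jt}E^u(S_t(x))\,dt,\\
\Psi^-(x)&=\int_0^\infty w^-(t,x)\,e^{Jt}E^s(S_{-t}(x))\,dt .
\end{align*}
On the support of the first integrand, (\ref{eq:near}) applies to $y=S_t(x)$. By Taylor's formula, the derivatives of $E^u$ of order at most $r$ are $O(e^{-(m-r)\nu t})$ at this point. By~(\ref{eq:growth}), Lemma~\ref{lem:weight}(c) and the chain rule, the $x$-derivatives of the integrand up to order $r$ are
\[
O\big(e^{(\alpha+\kappa-(m-r)\nu)t}\big),
\]
where $\kappa$ depends only on $f$ and $r$. The same bound holds for the second integrand. None of $\alpha,\kappa,\nu$ depends on $m$, so we can choose $m$ with $(m-r)\nu>\alpha+\kappa$. Then $\Psi^\pm$ are $C^r$.

Differentiating along the flow and using Lemma~\ref{lem:weight}(a) gives
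\[
D\Psi^+f=J\Psi^+-E^u,\qquad D\Psi^-f=J\Psi^-+E^s .
\]
Hence $\Psi=H+\Psi^+-\Psi^-$ satisfies $D\Psi\,f=J\Psi$ on $U$. The functions $E^u$ and $E^s$ vanish to order $2$ on the invariant set $X_\infty$, and therefore so do $\Psi^\pm$. Thus $L\Psi=LG_j\ne0$, and $\Psi=0$ on $X_\infty\setminus\gamma$.

\textbf{Step 4 (the embedding).} Let $\gamma$ and $L$ vary, and add the functions of Lemma~\ref{lem:source} with $\lambda>\kappa_r$. The resulting family of $C^r$ solutions separates the points of $X$, and no nonzero tangent vector at a point of $X$ is annihilated by all their differentials. By compactness, finitely many of them form a map that is an immersion at every point of $X$. This map separates distinct pairs near the diagonal of $X\times X$, and finitely many more functions separate the remaining pairs. An immersion that is one-to-one on a compact set embeds a neighborhood of it. This gives $\Phi$.

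A $C^r$ function equals $\tilde h\circ\Phi$ near $X$ for some $C^r$ function $\tilde h$ on $\Cb^N$. Approximate $\tilde h$ in $C^r$ on a large ball by polynomials in the coordinates and their conjugates. Polynomials of bounded degree in $\Phi$ and $\bar\Phi$ form a finite-dimensional space invariant under $g\mapsto\nabla g\cdot f$, so they are linear combinations of generalized eigenfunctions. This proves~(a).

\textbf{Step 5 (the converse).} Suppose that $\gamma$ is not hyperbolic. Let $F$ be a Poincar\'e map of $\gamma$, or the time-one map for an equilibrium, and let $x_*$ be the corresponding fixed point. Let $W$ be a small closed ball around $x_*$ in the center manifold of (H3). Since $\gamma$ lies in the interior of $X$, no full $F$-orbit other than $x_*$ stays in $W$.

Take points of $W\setminus\{x_*\}$ converging to $x_*$. After reversing time if necessary, infinitely many of them leave $W$ under backward iteration. Their last iterates before leaving accumulate at a point $y\ne x_*$ whose forward orbit stays in $W$. The limit set of the trajectory of $y$ is trapped and close to $\gamma$, so $F^k(y)\to x_*$. The derivative of $F$ on the center manifold at $x_*$ has all its eigenvalues on the unit circle. Using an adapted norm, for every $\eps>0$ we get $|F^k(y)-x_*|\ge c_\eps e^{-\eps k}$ with $c_\eps>0$.

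On the other hand, $\Phi(S_t(y))$ is a solution of a linear system that is bounded for $t\ge0$. It is therefore a vector trigonometric polynomial $p(t)$ plus an exponentially decaying term. The function $\dist(p(t),\Phi(\gamma))$ is almost periodic and tends to zero, so it vanishes by~(A2). Since $\Phi^{-1}$ is Lipschitz on compact sets, $S_t(y)$ approaches $\gamma$ exponentially fast. Hence $F^k(y)\to x_*$ exponentially fast, a contradiction.
\end{proof}

\begin{remark}[Finite smoothness]
Part (a) is false for $r=\infty$. Consider $\dot x_1=x_1(1+x_1x_2)$, $\dot x_2=-x_2$ near the origin. The generator is the sum of the commuting operators $D_0=x_1\partial_1-x_2\partial_2$ and $D_1=x_1^2x_2\partial_1$. Suppose that $g$ is smooth, $(D_0+D_1-\lambda)^kg=0$ and $\partial_1g(0)=1$. The part of its Taylor series on which $D_0=1$ has the form $g_1=x_1+\sum_{j\ge1}b_jx_1^{j+1}x_2^j$ and satisfies $(1-\lambda+D_1)^kg_1=0$. The lowest term forces $\lambda=1$. But $D_1^kg_1$ begins with $k!\,x_1^{k+1}x_2^k\ne0$. So every smooth generalized eigenfunction has $\partial_1g(0)=0$, and no smooth linear embedding exists.
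\end{remark}

\subsection{Systems with hyperbolic recurrence}

For two large classes of systems, the weakest and the strongest of the properties above coincide.

\begin{corollary}\label{cor:equiv}
Let $f$ be smooth and $X$ compact. Assume either that $n=2$ and all equilibria and periodic orbits in $X$ are hyperbolic, or that the recurrent trajectories contained in $X$ lie in the union of finitely many hyperbolic equilibria and a compact hyperbolic set without equilibria, as for Axiom~A flows. Then the following are equivalent.
\begin{itemize}
\item[(i)] The state is linearly predictable on $X$.
\item[(ii)] The eigenfunctions span a dense subspace of $\C(X)$.
\item[(iii)] $X$ has a $C^r$ linear embedding for every finite $r\ge1$.
\item[(iv)] $X_\infty$ is a finite union of equilibria and periodic orbits.
\end{itemize}
\end{corollary}
\begin{proof}
The orbits in (iv) are hyperbolic by assumption, so (iv) implies (ii) and (iii) by Corollary~\ref{cor:orbits} and Theorem~\ref{thm:smooth}. Each of (ii) and (iii) implies (i); for (iii), use the polynomial approximation in Step~4 above.

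Assume (i). By Lemmas~\ref{lem:necessary} and~\ref{lem:ap}, the flow on $X_\infty$ is equicontinuous. All its trajectories are therefore almost periodic, hence recurrent. In the plane they are equilibria or periodic orbits, by the Poincar\'e--Bendixson theory. By equicontinuity, nearby points of $X_\infty$ stay close for all time. Thus every orbit is open in $X_\infty$, by (H1) or (H4). Compactness leaves finitely many orbits, each of them compact, and a compact orbit is an equilibrium or is periodic.
\end{proof}

\section{Examples}

We apply Corollary~\ref{cor:equiv} to the two systems studied numerically in~\cite{km20}, with zero input.

\subsection{Van der Pol oscillator}
The system $\dot x_1=2x_2$, $\dot x_2=-0.8x_1+2x_2-10x_1^2x_2$ has a hyperbolic source at the origin and a hyperbolic limit cycle. All its other bounded trajectories run from the origin to the cycle. Properties (i)--(iv) hold on a compact set exactly when it contains none of these connecting trajectories in full. In particular, they hold on every compact set that omits the origin, even if it contains the cycle. They fail on the closed disc bounded by the cycle.

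\subsection{Damped Duffing oscillator}
For $\dot x_1=x_2$, $\dot x_2=-0.5x_2-x_1(4x_1^2-1)$, the energy decreases strictly along nonconstant trajectories. The bounded trajectories are the hyperbolic equilibria $(0,0)$ and $(\pm0.5,0)$, and the two branches of the unstable manifold of the origin. Properties (i)--(iv) hold on a compact set exactly when it contains neither branch in full.

If $X$ contains a branch, then no linear predictor of $x_1$, of any dimension, has accuracy $\eps<1/4$. Indeed, the first paragraph of the proof of Lemma~\ref{lem:necessary} and (A2) would give a trigonometric polynomial that is everywhere within $\eps$ of both $0$ and the limit $\pm0.5$.

Now let $X$ be a large closed disc with two arbitrarily small open discs removed, one centered on each branch. This region is connected and contains all three equilibria, yet it has a $C^r$ linear embedding for every finite $r$. The linear dynamics is exact until the trajectory leaves $X$. There is no conflict with~\cite{los}, because $X$ is not forward invariant. For this system, the obstruction comes entirely from the trajectories that connect the equilibria.

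\section{Conclusion}

On any compact region, the closed span of the Koopman eigenfunctions consists of the coherent observables, and the linearly predictable observables are the weakly coherent ones. A degenerate equilibrium that is an isolated invariant set does not obstruct an exact continuous linearization by lifting. Resonances at hyperbolic equilibria and periodic orbits do not obstruct one of any finite smoothness.

The results concern uncontrolled flows and give no rate of approximation. The closed span of the continuous generalized eigenfunctions lies between the coherent and the weakly coherent observables, and we have not determined it when these two classes differ. A version of Theorem~\ref{thm:smooth} for trapped quasiperiodic tori, where small divisors appear, also remains open.

\section*{Appendix}

The following facts on almost periodic functions can be found in~\cite{lz}.
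\begin{itemize}
\item[(A1)] Let $Y$ be a compact invariant set and let $g\in\C(Y)$ have equicontinuous translates $(g\circ S_t)_{t\in\Rb}$. Then $t\mapsto g\circ S_t$ is almost periodic with values in $\C(Y)$. The means $g_\omega=\lim_{T\to\infty} T^{-1}\int_0^Te^{-i\omega s}g\circ S_s\,ds$ exist in $\C(Y)$ and satisfy $g_\omega\circ S_t=e^{i\omega t}g_\omega$, and $g$ lies in their closed span.
\item[(A2)] The almost periodic functions on $\Rb$ are the uniform limits of trigonometric polynomials. The translates of such a function $y$ are relatively compact in the supremum norm, and $\sup|y|=\limsup_{t\to+\infty}|y(t)|=\limsup_{t\to-\infty}|y(t)|$.
\end{itemize}
For the following facts on smooth flows, see~\cite{hartman,hps,fh}. In (H1) and (H2), $\gamma$ is a hyperbolic equilibrium or periodic orbit and $B_0$ is a sufficiently small compact neighborhood of it.
\begin{itemize}
\item[(H1)] The sets $W^s$ and $W^u$ of points whose forward, respectively backward, trajectories stay in $B_0$ intersect only in $\gamma$. Near $\gamma$ they are smooth manifolds meeting transversally. Thus near each point of $\gamma$ there are smooth coordinates $(\theta,\xi^s,\xi^u)$ with $W^u=\{\xi^s=0\}$ and $W^s=\{\xi^u=0\}$. The coordinate $\theta$ is absent for an equilibrium.
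\item[(H2)] There is $\nu>0$ such that, for $y$ near $\gamma$, $S_{[-t,0]}(y)\subset B_0$ implies $\dist(y,W^u)\le c_0e^{-\nu t}$, and $S_{[0,t']}(y)\subset B_0$ implies $\dist(y,W^s)\le c_0e^{-\nu t'}$. If both inclusions hold, then $\dist(y,\gamma)\le c_0(e^{-\nu t}+e^{-\nu t'})$.
\item[(H3)] A fixed point of a smooth local diffeomorphism has a locally invariant $C^1$ manifold tangent to the spectral subspace of the eigenvalues of modulus one.
\item[(H4)] On a compact hyperbolic set without equilibria there is $\delta>0$ such that two points whose trajectories stay within $\delta$ of each other for all $t\in\Rb$ lie on the same orbit.
\end{itemize}

\end{document}
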